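# With Outliers, Stability yields exactly 1+1/e for k-Median and 1+3/e for k-Means

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $k$-median and $k$-means when a prescribed number of points may be discarded as outliers and $k$ is part of the input. Awasthi, Blum and Sheffet showed that without outliers a mild stability condition yields a PTAS: it suffices that merging any two optimal clusters raises the cost by a factor $1+\alpha$. We determine what this condition is worth when outliers are present. In finite metrics, for every constant $\alpha>0$, the approximation threshold is exactly $1+1/e$ for $k$-median and $1+3/e$ for $k$-means, unless $\mathsf P=\mathsf{NP}$. The threshold does not depend on the strength of the assumption, since the hardness persists when removing a center multiplies the optimum by $n^{0.99}$. Our algorithm is deterministic, violates neither the center budget nor the outlier budget, and competes with every stable clustering of the required number of points.**

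**We also show that the PTAS returns if we may open a constant number of extra centers, if we may cluster slightly fewer points, or if the number of outliers is at most a constant times the size of the smallest cluster. For Euclidean $k$-means, the stable problem is APX-hard and has a $(1+3/e+\epsilon)$-approximation.**

## 1. Introduction

The $k$-median and $k$-means objectives are hard to approximate in the worst case. In a finite metric with specified candidate centers, no efficient algorithm beats $1+2/e$ for $k$-median or $1+8/e$ for $k$-means unless $\mathsf P=\mathsf{NP}$ [17], [20]. For $k$-median this bound was recently matched [25]. Instances with a pronounced cluster structure are much easier. Ostrovsky et al. [26] considered inputs on which $k-1$ centers cost far more than $k$. Awasthi, Blum and Sheffet [4] relaxed this to *weak deletion-stability*, which asks only that handing one optimal cluster to the center of another raises the cost by a factor $1+\alpha$. They obtained a PTAS for every constant $\alpha>0$. Later work showed that local search also gives a PTAS [13], improved the running time for $k$-means [16], and made stable instances a component of worst-case algorithms [12], [7].

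These algorithms cluster every point. Suppose instead that the stable instance sits inside a larger data set, whose other points are arbitrary. The standard formulation, due to Charikar et al. [9], is to choose $k$ centers and pay only for the $m$ points nearest to them. Does stability still yield a PTAS?

The analysis in [4] does not extend to this setting. It finds a dense core for almost every cluster, and bounds the number of spurious cores by charging each one to the optimal cost. Outliers pay nothing, so they can form any number of spurious cores.

We show that the answer is no, and we find the exact price. For every constant $\alpha>0$, stable instances with outliers can be approximated within $1+1/e+\epsilon$ for $k$-median and $1+3/e+\epsilon$ for metric $k$-means (Theorem 4.9). Both constants are optimal, however large $\alpha$ is (Theorem 3.5). So for $k$-median the excess $2/e$, which stability removes entirely on clean data, is exactly halved. The obstruction needs exact budgets and many clusters' worth of outliers, and relaxing any one of these restores the PTAS (Theorem 5.1).

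Without a stability assumption, the first constant factor for $k$-median with outliers is due to Chen [11]. Krishnaswamy, Li and Sandeep [22] obtained $7.081+\epsilon$ for $k$-median and $53.002+\epsilon$ for $k$-means. These were later improved to $6.994+\epsilon$ [18] and $9+\epsilon$ [28]. The factors $1+2/e+\epsilon$ and $1+8/e+\epsilon$ can be reached in time exponential in $k$ and the number of outliers [2]. Our ratios, about $1.37$ and $2.11$, lie below the hardness bounds for unrestricted instances.

Outliers have also been combined with other assumptions. Chekuri and Gupta [10] solve 2-perturbation-resilient instances with outliers exactly. Balcan, Röglin and Teng [6] and Awasthi et al. [3] treat approximation-stability with noise, where the goal is closeness to a target clustering. Jiang and Zhou [21] reduce to the outlier-free problem, at a constant-factor loss, when every cluster is large compared with the number of outliers. Weak deletion-stability permits any number of outliers and exponentially many unrelated near-optimal solutions. To our knowledge its approximability with outliers has not been studied.

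The hardness proof is a short variant of the coverage reduction of Guha and Khuller [17], and the main work is the matching algorithm. Its key observation is that spurious cores help as well as hurt. They can mislead us only when many of them lie near the true centers, and in that case they are a large supply of nearby points. A point that we fail to serve can then be *replaced* by an outlier two hops from a center, where the usual argument would reroute it over three hops.

From [4] we take the ideas of guessing the expensive clusters and re-centering each core. We also use radii in the style of Mettu and Plaxton [24], per-center cost constraints as in [22], convex combinations of two Lagrangian solutions as in Jain and Vazirani [23], and pipage rounding [1], [8].

Section 2 fixes notation. Section 3 defines stability with outliers and proves the lower bound. Section 4 gives the algorithm, Section 5 the approximation schemes, and Section 6 the Euclidean results. Section 7 lists open problems.

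## 2. Notation and Preliminaries

An instance consists of a set $X$ of $n$ points, a set $F$ of candidate centers, a distance $d$ on $X\cup F$ satisfying the triangle inequality, and integers $k$ and $m\le n$. Several points may share a location, while the candidates have distinct locations. We write $N$ for the input size. The set $F$ is finite except in Section 6.

We let $p=1$ for $k$-median and $p=2$ for $k$-means, and put
$$\gamma=\frac{2^p-1}{e}.$$
For $S\subseteq F$, let $\mathrm{cost}(S)$ be the sum of the $m$ smallest values $d(x,S)^p$ over $x\in X$. The other $n-m$ points are the *outliers*. The least cost achievable with $k$ centers is $\mathsf{OPT}$, and with $k-1$ centers it is $\mathsf{OPT}_{(k-1)}$. We write $B(v,r)=\{x\in X: d(x,v)\le r\}$. For a vector $y$ and a set $T$ we write $y(T)=\sum_{c\in T}y_c$.

Choosing points fractionally cannot beat choosing the $m$ nearest ones.

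**Fact 2.1.** *If $u\in[0,1]^X$ and $\sum_x u_x\ge m$, then $\mathrm{cost}(S)\le\sum_x u_x\,d(x,S)^p$.*

A *partial clustering* consists of distinct centers $c_1,\dots,c_k\in F$ and disjoint nonempty sets $C_1,\dots,C_k\subseteq X$ of total size $m$. Its cost is $V=\sum_iV_i$, where $V_i=\sum_{x\in C_i}d(x,c_i)^p$. It need not be optimal.

## 3. Stability Properties

The following is the definition of [4], applied to a partial clustering.

**Definition 3.1.** *A partial clustering is $(1+\alpha)$-weakly deletion-stable if, for all $i\neq j$, assigning all of $C_i$ to $c_j$ raises the cost above $(1+\alpha)V$.*

Our algorithm uses only the following consequence.

**Definition 3.2.** *A partial clustering is $\beta$-separated if $|C_i|\,d(c_i,c_j)^p\ge\beta V$ for all $i\ne j$.*

When each center is a point of its own cluster, this is also implied by the $\beta$-distributed property of [4].

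### A. Two Sources of Stable Clusterings

Call an instance *$(1+\alpha)$-ORSS separable* if $\mathsf{OPT}_{(k-1)}>(1+\alpha)\mathsf{OPT}$.

**Claim 3.3.** *(a) In a $(1+\alpha)$-ORSS separable instance, every optimal partial clustering is $(1+\alpha)$-weakly deletion-stable. (b) Suppose $X$ is obtained by adding arbitrary points to an $m$-point instance that is $(1+\alpha)$-weakly deletion-stable in the sense of [4]. Then the optimal clustering of that instance is a $(1+\alpha)$-weakly deletion-stable partial clustering of $X$.*

*Proof:* For (a), the reassignment serves $m$ points with $k-1$ centers. For (b), Definition 3.1 does not refer to the added points. ∎

### B. Weak Deletion-Stability implies β-separated

**Claim 3.4.** *For $0<\alpha\le1$, a $(1+\alpha)$-weakly deletion-stable partial clustering is $(\alpha/3)^p$-separated.*

*Proof:* Stability and Minkowski's inequality give
$$(V_i+\alpha V)^{1/p}\le\Big(\sum_{x\in C_i}d(x,c_j)^p\Big)^{1/p}\le V_i^{1/p}+|C_i|^{1/p}d(c_i,c_j).$$
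By concavity and $V_i\le V$, we have $(V_i+\alpha V)^{1/p}-V_i^{1/p}\ge((1+\alpha)^{1/p}-1)V^{1/p}\ge(\alpha/3)V^{1/p}$. ∎

Stability with $\alpha>1$ implies stability with $\alpha=1$, so the restriction on $\alpha$ loses nothing.

### C. Hardness of Approximation under Stability

We use the following theorem of Feige [14]. For every $\eta>0$, given a set system and an integer $k_0$, it is NP-hard to distinguish the case that some $k_0$ sets cover the universe from the case that any $k_0$ sets cover at most a $1-1/e+\eta$ fraction of it.

**Theorem 3.5.** *Fix $\epsilon>0$ and $\zeta\in(0,1)$. It is NP-hard to approximate $\mathsf{OPT}$ within $1+\gamma-\epsilon$, even if every data point is a candidate center and the following hold:*

1. *$\mathsf{OPT}_{(k-1)}>n^{1-\zeta}\,\mathsf{OPT}$.*
2. *The optimal clusters have equal sizes up to a factor of 3.*
3. *The number of outliers is at most $k^\zeta$ times the size of the smallest optimal cluster.*

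*In particular, the hardness holds on $(1+\alpha)$-ORSS separable instances for every constant $\alpha$.*

*Proof:* Take a system of $Q>k_0$ sets on $U$ elements. Let $P=\lceil Q^{1/\zeta}\rceil$ and $J=\lceil(9U(Q+2P+1))^{1/\zeta}\rceil$. Create a location with $J$ points for each set, a location with one point for each element, and $P$ padding locations with $2J$ points each. A set is at distance 1 from each of its elements, and all other pairs of distinct locations are at distance 2. Put $k=k_0+P$ and $m=k_0J+2PJ+U$.

Call a solution *standard* if it opens all padding locations and $k_0$ set locations. If these sets cover $j$ elements, its cost is $j+2^p(U-j)\le4U$. Any other solution with at most $k$ centers has at most $m-U-(J-1)$ points at distance zero, so it costs at least $J>4U$.

Thus every optimal solution is standard. In Feige's first case $\mathsf{OPT}=U$. In the second, $\mathsf{OPT}\ge(1+(2^p-1)(1/e-\eta))U$. Taking $\eta$ small gives the claimed gap.

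Since $n\le(Q+2P+1)J$, we have $\mathsf{OPT}_{(k-1)}/\mathsf{OPT}\ge J/(4U)>n^{1-\zeta}$. Each optimal cluster has between $J$ and $2J+U\le3J$ points. There are at most $QJ\le k^\zeta J$ outliers. ∎

## 4. An Optimal Approximation for any β-separated Metric Instance

Fix $0<\beta\le1$ and $0<\epsilon\le1/100$, and set
$$K=1/\epsilon,\qquad\theta=\beta(\epsilon/400)^2,\qquad M=\lceil4/(\epsilon\theta)\rceil .$$
For the analysis, fix a $\beta$-separated partial clustering with center set $O$ and cost $V$. Let $R$ be the $m$-th smallest distance from a point to $O$. If $R=0$, opening the $k$ candidates that coincide with the most points gives cost zero. So assume $R>0$, and hence $V>0$.

The algorithm is summarized in Figure 1. It tries polynomially many guesses, and we analyze the correct one. In particular we assume that it knows $R$ and a number $\tau\in[\theta V,2\theta V]$.

**Algorithm Intuition:** Apart from a constant number of exceptions, each center of $O$ is of one of two kinds. Either it lies in a dense core, from which we can compute a substitute for it, or it is much farther than $R$ from all other centers. The difficulty comes from *decoys*, which are cores that belong to no center.

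We guess the $M$ decoys nearest to the solution, and let $\lambda$ be the distance of the farthest of these. All other decoys are then at least $\lambda$ away. This lets us write a linear program in which centers competing for a point are at least $\lambda$ apart. Rounding may serve some points twice and others not at all, and we make up the deficit with points of the guessed decoys, at price about $\lambda^p$ each. Of two centers competing for a point, one is at distance at least $\lambda/2$ from it. So a replacement costs at most about $2^p$ times the connection it replaces, and in the worst case a $1/e$ fraction of the connections is replaced.

> 1) **Core Stage:** Guess $\tau$ and $R$. Compute the cores $q$ and their centers $f(q)$.
> 2) **Decoy Stage:** Guess a set $H$ of at most $2M$ centers, a set $Z$ of at most $M$ cores, a distance $\lambda$ and an integer $k_1$. Form the candidate sets $F_1$ and $F_2$.
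> 3) **LP Stage:** Solve the linear program of Section 4-B. Abandon the guess if it is infeasible.
> 4) **Rounding Stage:** Choose $S_1\subseteq F_1$ by Lemma 4.6 and $S_2\subseteq F_2$ by Lemma 4.7. Let $S=H\cup S_1\cup S_2$.
> 5) Output the set $S$ of least cost over all guesses.
>
> Figure 1. The algorithm for β-separated instances with outliers.

### A. Cores and Decoys

Let $Y$ be a set of $m$ points nearest to $O$. It contains every $x$ with $d(x,O)<R$. Partition $Y$ into sets $D_c$, $c\in O$, according to the nearest center. This partition costs at most $V$.

Call $c_i$ *cheap* if each of $C_i$ and $D_{c_i}$ costs at most $\tau$ when served by $c_i$. Let $E$ be the set of the remaining, *expensive*, centers. Then $|E|\le2/\theta$.

For $v\in X\cup F$ define
$$r(v)=\min\{r\ge0:\ |B(v,r)|\,r^p\ge\tau\}.$$
Note that $r(v)>0$ and $r(v')\le r(v)+d(v,v')$.

**Lemma 4.1.** *If $c_i$ is cheap, then $r(c_i)^p\le2\tau/|C_i|$, and $d(c_i,c_j)\ge200K\,r(c_i)$ for all $j\ne i$.*

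*Proof:* By Markov's inequality, at least half of $C_i$ lies within $(2\tau/|C_i|)^{1/p}$ of $c_i$. This gives the first bound. For the second,
$$d(c_i,c_j)^p\ge\frac{\beta V}{|C_i|}\ge\frac{\beta}{4\theta}\,r(c_i)^p=(200K)^2\,r(c_i)^p.\qquad∎$$

Scan the points $x$ with $r(x)\le R/(5K)$ in nondecreasing order of $r(x)$. Declare $x$ a *core* if every earlier core is at distance more than $Kr(x)$ from it. Then:

- **(C1)** Distinct cores satisfy $d(q,q')>K\max\{r(q),r(q')\}$.
- **(C2)** Every scanned point $x$ has a core $q$ with $r(q)\le r(x)$ and $d(x,q)\le Kr(x)$.

A candidate $c\in F$ *claims* the core $q$ if $d(c,q)\le Kr(q)/2$. By (C1), a candidate claims at most one core. It is *sparse* if it claims none.

For each core $q$, let $f(q)\in F$ be a best single center for the points of $B(q,Kr(q))$. Call $q$ *usable* if $d(q,f(q))\le2r(q)$. In that case $f(q)$ claims $q$.

**Lemma 4.2.** *Let $c\in O$ be cheap.*

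*(a) If $c$ is sparse, then every other center of $O$ is at distance more than $20R$ from $c$.*

*(b) If $c$ claims $q$, then no other center of $O$ claims $q$, the core $q$ is usable, $r(q)\le2r(c)$, $d(c,f(q))\le R$, and*
$$\sum_{x\in D_c}d(x,f(q))^p\le(1+9\epsilon)\sum_{x\in D_c}d(x,c)^p.$$

*Proof:* We will use the following implication twice:
$$\sum_{x\in B(q,r(q))}d(x,v)^p\le\tau\quad\Longrightarrow\quad d(q,v)\le2r(q).\tag{1}$$
It holds because $|B(q,r(q))|\,r(q)^p\ge\tau$, so some point of the ball is within $r(q)$ of $v$.

Let $s=\min\{r(c),R/(5K)\}$. Say that a core $q$ is *adjacent* to $c$ if $r(q)\le2s$ and $d(c,q)\le(2K+1)s$. In that case every $x\in B(q,Kr(q))$ has $d(x,c)<5Ks$. This distance is less than $R$, and by Lemma 4.1 it is less than half the distance from $c$ to any other center. Hence $B(q,Kr(q))\subseteq D_c$. Since $c$ is cheap, (1) gives $d(c,q)\le2r(q)$, and so $c$ claims $q$.

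Suppose $r(c)\le R/(10K)$. Any $x\in B(c,r(c))$ has $r(x)\le2r(c)$ and is scanned. Then (C2) supplies an adjacent core, so $c$ is not sparse. Thus a sparse $c$ has $r(c)>R/(10K)$, and (a) follows from Lemma 4.1.

Now let $c$ claim $q$. We check that $q$ is adjacent to $c$. If $r(c)\le R/(10K)$, this holds because $c$ claims an adjacent core and can claim only one. Otherwise $r(q)\le R/(5K)\le2s$ and $d(c,q)\le Ks$.

In particular $r(q)\le2r(c)$. A second center claiming $q$ would be within $Kr(q)\le2Kr(c)$ of $c$, contradicting Lemma 4.1.

On $B(q,Kr(q))\subseteq D_c$, the center $f(q)$ costs no more than $c$ does, and hence at most $\tau$. By (1), $q$ is usable, and $d(c,f(q))\le4r(q)\le R$. Each remaining point of $D_c$ is at distance at least $(K-2)r(q)$ from $c$. Its cost therefore grows by a factor of at most $(1+4/(K-2))^2\le1+9\epsilon$. ∎

Obtain $O'$ from $O$ by replacing each cheap center that claims a core $q$ with $f(q)$. Lemma 4.2 gives the following properties.

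- $O'$ has $k$ elements and claims the same cores as $O$.
- Every point of $Y$ is within $2R$ of $O'$, and $\sum_{x\in Y}d(x,O')^p\le(1+9\epsilon)V$.
- Each cheap sparse center is more than $19R$ from the rest of $O'$.

From now on, ties between candidates are broken by a fixed order on $F$. Assign each point of $Y$ to its nearest member of $O'$. Let $E'$ be the set of members whose assigned points cost more than $\tau$. Then $|E'|\le2/\theta$.

A *decoy* is a usable core that no member of $O'$ claims. For a decoy $q$, put $\ell(q)=d(f(q),O')$. Then
$$\ell(q)>(K/2-2)\,r(q)\ge r(q)/(3\epsilon).\tag{2}$$
We define the correct guesses $Z$ and $\lambda$ as follows.

- **Case I:** Fewer than $M$ decoys have $\ell(q)<5R$. Let $Z$ consist of these, and let $\lambda=5R$.
- **Case II:** Otherwise, let $Z$ consist of $M$ decoys with the smallest values of $\ell$, and let $\lambda=\max_{q\in Z}\ell(q)$.

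In both cases $0<\lambda\le5R$, and every decoy outside $Z$ has $\ell(q)\ge\lambda$.

The correct guess $H\subseteq O'$ consists of $E$, $E'$ and, for each $q\in Z$, the member of $O'$ nearest to $f(q)$. Thus $|H|\le2M$. From its guesses the algorithm computes
$$F_2=\{f(q):\ q\text{ is usable},\ q\notin Z,\text{ and no member of }H\text{ claims }q\}.$$
The members of $H\cup F_2$ are called *sites*. Let $F_1$ be the set of sparse candidates at distance at least $\lambda$ from every site. The sets $H$, $F_1$ and $F_2$ are disjoint.

**Claim 4.3.** *(a) Every site at distance less than $\lambda$ from $O'$ belongs to $O'$. (b) $O'\subseteq H\cup F_1\cup F_2$, and the members of $O'\cap F_1$ are pairwise more than $19R$ apart.*

*Proof:* (a) Since $H\subseteq O'$, it suffices to consider $f(q)\in F_2$. If a member of $O'$ claims $q$, that member lies outside $H\supseteq E$, so it is $f(q)$ itself. Otherwise $q$ is a decoy outside $Z$, and $\ell(q)\ge\lambda$.

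(b) Let $o\in O'\setminus H$. If $o$ is a replacement $f(q)$, then $q$ is not a decoy and no other member of $O'$ claims it, so $o\in F_2$. Otherwise $o$ is a cheap sparse center, and so it is not a site. By (a), a site at distance less than $\lambda\le5R$ from $o$ would be another member of $O'$, which is impossible. So $o\in F_1$. The members of $O'\cap F_1$ are thus cheap sparse centers, which gives the distance bound. ∎

The last correct guess is $k_1=|O'\cap F_1|$. Put $k_2=k-|H|-k_1$.

### B. The Linear Program

For $x\in X$ and $c\in H\cup F_1\cup F_2$, call the pair $(x,c)$ *allowed* if both of the following hold:

- $d(x,c)\le2R$.
- If $c$ is a site, then no site $c'$ with $d(c,c')<\lambda$ is nearer to $x$ than $c$ is, with ties broken by the fixed order.

The *length* of an allowed pair is $\rho_{xc}=\min\{d(x,c),\lambda\}$.

Let $c\ne c'$ be allowed for the same point $x$. Unless both lie in $F_1$, the definitions give $d(c,c')\ge\lambda$. Hence
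$$\rho_{xc}+\rho_{xc'}\ge\lambda\qquad\text{unless }c,c'\in F_1.\tag{3}$$

The program has a variable $y_c$ for each $c\in H\cup F_1\cup F_2$ and a variable $z_{xc}$ for each allowed pair:
$$
\begin{aligned}
\text{minimize }\ &\textstyle\sum_{x,c}z_{xc}\,\rho_{xc}^p\\
\text{subject to }\ &\textstyle\sum_{x,c}z_{xc}=m,\qquad 0\le z_{xc}\le y_c,\qquad 0\le y_c\le1,\\
&\textstyle\sum_cz_{xc}\le1&&(x\in X),\\
&y(F_1)=k_1,\qquad y(F_2)=k_2,\qquad y_c=1&&(c\in H),\\
&\textstyle\sum_xz_{xc}\,\rho_{xc}^p\le\tau y_c&&(c\notin H),\\
&y(\{c'\in F_1:d(c,c')\le8R\})\le1&&(c\in F_1).
\end{aligned}
$$

Opening $O'$ and assigning each point of $Y$ to its nearest member is feasible. Indeed, the pairs used are allowed by Claim 4.3(a), the per-center bounds hold because $E'\subseteq H$, and the last constraint holds by Claim 4.3(b). So an optimal solution $(y,z)$ has value
$$L\le(1+9\epsilon)V.$$

### C. Rounding

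Discard the candidates with $y_c=0$. Put $\pi_{xc}=z_{xc}/y_c$ for allowed pairs, and $\pi_{xc}=0$ otherwise. We think of an open center $c$ as making an *offer* of length $\rho_{xc}$ to $x$ with probability $\pi_{xc}$. Define
$$a_c=\sum_x\pi_{xc},\qquad b_c=\sum_x\pi_{xc}\,\rho_{xc}^p.$$
Then $\sum_cy_ca_c=m$ and $\sum_cy_cb_c=L$. Also $b_c\le\tau$ for $c\notin H$.

If $x$ receives offers from a set $T$ of centers, all but the shortest are *wasted*. The *excess* $\xi_x(T)$ is the sum of $\lambda^p-\rho_{xc}^p$ over the wasted offers. It measures the extra cost of replacing them at price $\lambda^p$.

Let $v$ be a vector with an entry in $[0,1]$ for each candidate. Let $T_x$ contain each $c$ independently with probability $v_c\pi_{xc}$, and define
$$W(v)=\sum_x\mathbb E\,\xi_x(T_x),\qquad G(v)=\sum_cv_cb_c+\kappa W(v).$$
Here $\kappa\in[\epsilon,1]$ is a parameter. The main theorem uses $\kappa=1$, and smaller values appear in Section 5. We identify sets with their indicator vectors. The function $G$ is multilinear, and it can be evaluated exactly by sorting each point's offers by length.

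Our goal is a set $S$ of $k$ centers with $a(S)\ge m$ and small $G(S)$.

**Lemma 4.4.** *(a) $G$ is nondecreasing, and is concave along each direction $\mathbf 1_c-\mathbf 1_{c'}$.*

*(b) Let $c\notin H$ and $v_c=0$. If $c\in F_2$, or if $v$ vanishes on $F_1$, then $G(v+\mathbf 1_c)-G(v)\le\epsilon V+\epsilon G(v)$.*

*Proof:* Let $h$ be the shortest length in $T$, with $h=\lambda$ if $T$ is empty. For $c\notin T$,
$$\xi_x(T\cup\{c\})-\xi_x(T)=\lambda^p-\max\{\rho_{xc},h\}^p.$$
This is nonnegative, and it does not decrease as $T$ grows. So the first derivatives and the mixed second derivatives of $G$ are nonnegative. Since $G$ is multilinear, (a) follows.

For (b), the increment is zero if $T$ is empty. Otherwise (3) bounds it by
$$(\rho_{xc}+h)^p-h^p\le(2/\epsilon)\rho_{xc}^p+\epsilon h^p,$$
and $h^p\le\sum_{c'\in T}\rho_{xc'}^p$. Multiply by $\pi_{xc}\le1$, take expectations and sum over $x$. This shows that $W$ grows by at most $(2/\epsilon)b_c+\epsilon\sum_{c'}v_{c'}b_{c'}$. So $G$ grows by at most $3\tau/\epsilon+\epsilon G(v)$, and $3\tau/\epsilon\le\epsilon V$. ∎

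The constant $\gamma$ comes from the next lemma, which concerns a single point.

**Lemma 4.5.** *Consider offers $j$ with lengths $\rho_j\in[0,\lambda]$ and probabilities $z_j$, where $\sum_jz_j\le1$. Suppose they are divided into classes so that $\rho_i+\rho_j\ge\lambda$ whenever $i$ and $j$ are in different classes. Each class independently makes at most one offer, and offer $j$ is made with probability $z_j$. Then the expected excess is at most $\gamma\sum_jz_j\rho_j^p$.*

*Proof:* With only one class nothing is wasted. Otherwise, call the class of a shortest offer the *first* class, and let $h$ be the shortest length outside it. Write the overall shortest length as $th$, with $t\in[0,1]$. Then $(1+t)h\ge\lambda$.

Let $\mu$ be the total probability of the offers shorter than $h$, and let $\nu$ be that of the others. Then
$$\sum_jz_j\rho_j^p\ge(\mu t^2+\nu)h^p.$$
The offers shorter than $h$ all lie in the first class, so they are never wasted. Each wasted offer therefore has excess at most
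$$\lambda^p-h^p\le((1+t)^p-1)h^p\le(2^p-1)\,t\,h^p.$$

Let $\omega$ be the expected number of wasted offers. It remains to show that $t\omega\le(\mu t^2+\nu)/e$.

If the first class has total probability $\mu+\nu_1$, then it makes no offer with probability $1-\mu-\nu_1\le(1-\mu)e^{-\nu_1}$. Multiplying over the classes,
$$\omega=\mu+\nu-1+\Pr[\text{no offer}]\le\mu+\nu-1+(1-\mu)e^{-\nu}.$$

*Case 1: $\nu\ge\mu$.* Put $\sigma=\mu+\nu\le1$. Then $\omega\le\sigma-1+e^{-\sigma}\le\sigma/e$, where the last step uses convexity on $[0,1]$. Moreover $\mu t^2+\nu-t\sigma=(1-t)(\nu-\mu t)\ge0$. These two bounds give the claim.

*Case 2: $\nu<\mu$.* From $e^{-\nu}\le1-\nu+\nu^2/2$ we get
$$\omega\le\mu\nu+(1-\mu)\nu^2/2\le\mu\nu(3-\mu)/2.$$
Since $\sqrt{\mu\nu}\le\min\{\mu,1/2\}$, we have $\sqrt{\mu\nu}\,(3-\mu)/2\le5/8$. So $t\omega\le\frac58t\sqrt{\mu\nu}\le\frac5{16}(\mu t^2+\nu)$, and $5/16<1/e$. ∎

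Let $y^\circ$ be $y$ with its coordinates in $F_1$ set to zero. For $c\in F_1$, let $g_c=G(y^\circ+\mathbf 1_c)-G(y^\circ)\ge0$. We claim that
$$G(y^\circ)+\sum_{c\in F_1}y_cg_c\le(1+\kappa\gamma)L.\tag{4}$$
The terms involving $b$ on the left sum to $L$. With $T_x$ drawn according to $y^\circ$, each point $x$ contributes in addition $\kappa$ times
$$\mathbb E\Big[\xi_x(T_x)+\sum_{c\in F_1}z_{xc}\big(\xi_x(T_x\cup\{c\})-\xi_x(T_x)\big)\Big].$$
This is the expected excess in Lemma 4.5 when $F_1$ forms one class and each site forms its own class. The hypothesis of that lemma is (3). Summing over $x$ proves (4).

We round $F_1$ first.

**Lemma 4.6.** *In polynomial time we can find $k_1$ centers $S_1\subseteq F_1$, pairwise more than $4R$ apart, such that*
$$a(S_1)\ge\sum_{c\in F_1}y_ca_c\qquad\text{and}\qquad g(S_1)\le\sum_{c\in F_1}y_cg_c+\epsilon V+\epsilon G(y^\circ).$$

*Proof:* Assume $k_1\ge1$. Given real weights $\psi$ on $F_1$, run the following greedy rule for $k_1$ rounds: pick a remaining candidate of largest weight, and delete all candidates within $8R$ of it. Each round deletes $y$-mass at most 1, so the rule never runs out of candidates.

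For the same reason, for every threshold, the number of picks whose weight reaches the threshold is at least the $y$-mass of the candidates whose weight does. Both totals equal $k_1$. Integrating over thresholds above the minimum weight shows that the output $I$ satisfies $\psi(I)\ge\sum_{F_1}y_c\psi_c$.

Apply the rule to $\psi=sa+s'g$ for all $(s,s')\in\mathbb R^2$. These weights induce only polynomially many orders on $F_1$, determined by an arrangement of $O(|F|^2)$ lines. So we obtain polynomially many sets $I$.

No linear functional strictly separates the point $\big(\sum_{F_1}y_ca_c,\ \sum_{F_1}y_cg_c\big)$ from the points $(a(I),g(I))$. It therefore lies in their convex hull. Increase its first coordinate as far as the hull permits. The resulting point is a convex combination of the points of two sets $I$ and $I'$.

The members of $I$ are pairwise more than $8R$ apart, and so are those of $I'$. Hence the pairs in $I\times I'$ at distance at most $4R$ form a matching. Extend it arbitrarily to a perfect matching. Any choice of one member from each pair gives $k_1$ centers that are pairwise more than $4R$ apart.

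Now choose fractionally within each pair, minimizing the total of $g$ subject to the total of $a$ being at least $\sum_{F_1}y_ca_c$. The convex combination above is feasible and has value $\sum_{F_1}y_cg_c$. This is a linear program over a cube with one further constraint, so an optimal vertex splits at most one pair. In that pair take the member with the larger $a_c$. The value grows by at most $\max_cg_c$, which is at most $\epsilon V+\epsilon G(y^\circ)$ by Lemma 4.4(b). ∎

Let $v=y^\circ+\mathbf 1_{S_1}$. No point is allowed for two members of $S_1$, so $G(v)=G(y^\circ)+g(S_1)$. By (4),
$$G(v)\le(1+\epsilon)(1+\kappa\gamma)L+\epsilon V.\tag{5}$$

Next we round $F_2$. A single $a_c$ may be huge, so we cannot afford even a small relative loss in the total of $a$.

**Lemma 4.7.** *In polynomial time we can find $k_2$ centers $S_2\subseteq F_2$ such that $S=H\cup S_1\cup S_2$ satisfies*
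$$a(S)\ge m\qquad\text{and}\qquad G(S)\le(1+\kappa\gamma+26\epsilon)V\le3V.$$

*Proof:* Order $F_2$ by nonincreasing $a_c$, and let $P_j$ be the $y$-mass of its first $j$ members. Start from $v$. While there are fractional coordinates, there are at least two, because $k_2$ is an integer. Take the first two and shift mass between them until one becomes integral. By Lemma 4.4(a), one of the two directions does not increase $G$, and we use that one. The process ends with $k_2$ members selected.

At least $\lfloor P_j\rfloor$ of the first $j$ members are selected. To see this, consider the first moment at which this prefix has at most one fractional coordinate. Until then every step took place inside the prefix, so its mass is still $P_j$. Thus $\lfloor P_j\rfloor$ of its coordinates equal 1, and these never change again.

If the first unselected member precedes the last selected member, exchange the two. Call the result $S_2$. Now every prefix either is entirely selected, or contains all $k_2$ selected members, or has just gained one. In each case it contains at least $P_j$ selected members. Summation by parts gives $a(S_2)\ge\sum_{F_2}y_ca_c$. Together with Lemma 4.6, this gives $a(S)\ge\sum_cy_ca_c=m$.

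By Lemma 4.4, $G(S)\le(1+\epsilon)G(v)+\epsilon V$ after the exchange. By (5),
$$G(S)\le(1+\epsilon)^2(1+9\epsilon)(1+\kappa\gamma)V+(2+\epsilon)\epsilon V.$$
The stated bound follows from $\gamma\le3/e$ and $\epsilon\le1/100$. ∎

### D. Replacing Lost Points by Outliers

The set $S$ makes at least $m$ offers in expectation, but some go to the same point. The decoys in $Z$ cover the shortfall.

**Lemma 4.8.** *There are numbers $A,w\ge0$ with $A+\kappa\lambda^pw\le G(S)$ such that*
$$\mathrm{cost}(S)\le A+(1+9\epsilon)^p\lambda^pw\qquad\text{and}\qquad\mathrm{cost}(S\cup f(Z))\le A+9\epsilon\lambda^pw.$$
*In Case I, $w=0$.*

*Proof:* Draw the offers of $S$. Let each point *accept* its shortest offer, provided its length is less than $\lambda$. Let $u_x$ be the probability that $x$ accepts an offer. Let $A$ be the expected sum of $\rho_{xc}^p$ over the accepted offers, and let $w$ be the expected number of all other offers. The length of an accepted offer is a true distance, so
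$$\sum_xu_x\,d(x,S)^p\le A,\qquad\sum_xu_x+w=a(S)\ge m.$$

An offer that is not accepted either is wasted or has length $\lambda$. Hence $b(S)+W(S)=A+\lambda^pw$. Since $A\le b(S)$,
$$G(S)=(1-\kappa)\,b(S)+\kappa(A+\lambda^pw)\ge A+\kappa\lambda^pw.$$

In Case I, $\lambda=5R$ and all lengths are at most $2R$. By (3) and the separation of $S_1$, no point receives two offers. So $w=0$, and Fact 2.1 finishes the proof.

In Case II, consider the $M$ balls $B_q=B(q,r(q))$ with $q\in Z$. They are disjoint by (C1).

No member of $S$ claims a core of $Z$. Indeed, $H\subseteq O'$, the members of $F_1$ are sparse, and the members of $F_2$ claim cores outside $Z$. So every $x\in B_q$ has $d(x,S)\ge(K/2-1)r(q)\ge r(q)$. Also, (2) gives $r(q)\le3\epsilon\lambda\le\lambda$. It follows that
$$\lambda^p\sum_{q\in Z}\sum_{x\in B_q}(1-u_x)\ \ge\ \sum_{q\in Z}r(q)^p\sum_{x\in B_q}(1-u_x)\ \ge\ M\tau-A\ \ge\ \lambda^pw.$$
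The last step uses $A+\lambda^pw\le G(S)/\kappa\le3V/\epsilon\le M\tau$.

We can therefore raise the values $u_x$ on these balls by a total of $w$, keeping each at most 1. Their sum is then at least $m$. Each $x\in B_q$ is within $3r(q)\le9\epsilon\lambda$ of $f(q)$. By the choice of $H$, the candidate $f(q)$ is within $\ell(q)\le\lambda$ of $H\subseteq S$. Both bounds now follow from Fact 2.1. ∎

**Theorem 4.9.** *Run the algorithm with $\kappa=1$. It outputs at most $k$ centers whose cost is at most $(1+\gamma+75\epsilon)V$, for every $\beta$-separated partial clustering of cost $V$.*

*Proof:* For the correct guess, Lemmas 4.7 and 4.8 give
$$\mathrm{cost}(S)\le(1+9\epsilon)^2G(S)\le(1+9\epsilon)^2(1+\gamma+26\epsilon)V\le(1+\gamma+75\epsilon)V.\qquad∎$$

Suppose an optimal partial clustering is $(1+\alpha)$-weakly deletion-stable. Then Claim 3.4 and a rescaling of $\epsilon$ give a $(1+\gamma+\epsilon)$-approximation, which matches Theorem 3.5. By Claim 3.3 the guarantee covers ORSS separable instances. It also covers stable instances with arbitrary added points, where it is measured against the optimum of the original instance.

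### E. Runtime Analysis

If $\Delta$ is the largest distance paid in the partial clustering, then $\Delta^p\le V\le n\Delta^p$. Guessing $\Delta$ and doubling therefore gives polynomially many choices for $\tau$. The number $R$ is an input distance, and $\lambda$ is an input distance or $5R$. There are $N^{O(M)}$ choices for $H$ and $Z$, and $k+1$ choices for $k_1$.

Each guess takes polynomial time. For $p=2$ the radii may be square roots of rationals, and all comparisons can be made after squaring. The algorithm is thus deterministic and runs in time $N^{O(1/(\beta\epsilon^3))}$.

## 5. When Stability still yields a PTAS

The loss of $\gamma$ arises only when we connect the decoys to centers at distance $\lambda$. It disappears if we can open the decoys themselves, or if there are few enough to guess them all.

**Theorem 5.1.** *Fix $\beta$, $\epsilon$ and $t$. Suppose the instance has a $\beta$-separated partial clustering of cost $V$. In polynomial time we can find a solution of cost at most $(1+36\epsilon)V$ in each of the following settings.*

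*(a) We serve $m$ points and may open $k+M$ centers, where $M=O(1/(\beta\epsilon^3))$.*

*(b) We open $k$ centers and need to serve only $(1-\epsilon)m$ points.*

*(c) We open $k$ centers and serve $m$ points, and $n-m\le t\cdot\min_i|C_i|$.*

*Proof:* (a) Use $\kappa=9\epsilon$ and output the best set $S\cup f(Z)$. By Lemmas 4.7 and 4.8, the correct guess has cost at most $G(S)\le(1+9\gamma\epsilon+26\epsilon)V\le(1+36\epsilon)V$.

(b) If $k<M/\epsilon$, try all sets of $k$ centers. Otherwise take the solution from (a), and drop its smallest clusters until $k$ remain. This loses at most $mM/k\le\epsilon m$ points.

(c) Guess $s=\min_i|C_i|$, and add the requirement $r(q)^p\le8\tau/s$ to the definition of a usable core. Lemma 4.2(b) still holds, because a core claimed by a cheap center $c$ has $r(q)^p\le4r(c)^p\le8\tau/s$ by Lemma 4.1. The rest of Section 4 is unchanged.

The balls $B(q,r(q))$ of the decoys are disjoint, and each now has at least $\tau/r(q)^p\ge s/8$ points. So at most $16t$ of them have half or more of their points outside $Y$.

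In any other such ball, half of the points lie in $Y$. These points are at distance at least $(K/2-1)r(q)\ge2r(q)$ from $O$, so they contribute at least $\tau$ to $\sum_{x\in Y}d(x,O)^p\le V$. There are therefore at most $1/\theta$ such balls.

Increase $M$ so that it exceeds $16t+1/\theta$. Then Case I holds. With $\kappa=\epsilon$, Lemmas 4.7 and 4.8 give $\mathrm{cost}(S)\le G(S)\le(1+28\epsilon)V$. ∎

By Theorem 3.5, the constant $t$ in (c) cannot be replaced by $k^\zeta$ for any $\zeta>0$, unless $\mathsf P=\mathsf{NP}$. Part (a) may be compared with the scheme of Friggstad et al. [15], which assumes no stability but opens $(1+\epsilon)k$ centers and needs a restricted class of metrics.

## 6. Euclidean k-Means

Now the points lie in a Euclidean space of arbitrary dimension, $p=2$, and centers may be placed anywhere. As in [4], the center $c_i$ of each cluster in a partial clustering is its center of mass. We reduce to finitely many candidates using an identity of Inaba, Katoh and Imai [19].

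**Fact 6.1.** *If $c'$ is the average of $s$ independent uniform samples from $C_i$, then $\mathbb E\|c'-c_i\|^2=V_i/(s|C_i|)$.*

**Theorem 6.2.** *Theorems 4.9 and 5.1 hold for Euclidean $k$-means, with $V$ replaced by $(1+\epsilon)V$ and with polynomial running time for fixed parameters. In particular, instances with a $(1+\alpha)$-weakly deletion-stable optimum have a $(1+3/e+\epsilon)$-approximation for all constants $\alpha,\epsilon>0$.*

*Proof:* Let $s=\lceil\max\{1/\epsilon,16/\beta\}\rceil$. Let $F$ be the set of all averages of $s$ data points, with repetition allowed. By Fact 6.1, for each $i$ there is $c_i'\in F$ with
$$\|c_i'-c_i\|^2\le\frac{V_i}{s|C_i|}\le\frac{\|c_i-c_j\|^2}{16}\qquad\text{for all }j\ne i.$$
Hence $\|c_i'-c_j'\|\ge\|c_i-c_j\|/2$. Moving $c_i$ to $c_i'$ adds exactly $|C_i|\,\|c_i'-c_i\|^2\le\epsilon V_i$ to the cost. So the same clusters, with centers $c_i'$, form a $\beta/8$-separated partial clustering of cost at most $(1+\epsilon)V$. Apply the finite-metric algorithms to $F$. ∎

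For the lower bound we use a theorem of Petrank [27]. There is an $\eta\in(0,1)$ for which it is NP-hard to distinguish graphs with a vertex cover of size $k$ from graphs in which any $k$ vertices miss at least an $\eta$ fraction of the edges. The embedding of the edges below is that of Awasthi et al. [5].

**Theorem 6.3.** *There is an absolute constant $\eta'>0$ such that, for every constant $\alpha>0$, Euclidean $k$-means with outliers is NP-hard to approximate within $1+\eta'$ on $(1+\alpha)$-ORSS separable instances.*

*Proof:* Take a graph with $U$ edges and more than $k$ vertices. Let $\zeta=\eta/8$, and let $J$ be the least integer above $2(1+\alpha)U/\zeta^2$. Place $J$ points at the unit vector $\mathbf e_v$ for each vertex $v$, and one point at $\mathbf e_u+\mathbf e_v$ for each edge $uv$. Put $m=kJ+U$.

Suppose the centers are $k$ vertex locations that cover $j$ edges. Covered edges are at squared distance 1, other vertices at squared distance 2, and other edges at squared distance 3. So the cost is $j+2(U-j)\le2U$.

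If fewer than $k$ vertex locations have a center within $\zeta$, then at least $J$ of the served points are farther than $\zeta$ from the centers. The cost then exceeds $2(1+\alpha)U$. This applies to every solution with $k-1$ centers, so the instance is $(1+\alpha)$-ORSS separable.

It also shows that the optimal centers lie within $\zeta$ of $k$ distinct vertex locations. Move them onto those locations. Every nonzero distance is then at least 1, so the cost grows by a factor of at most $(1-\zeta)^{-2}$.

Thus $\mathsf{OPT}\le U$ in Petrank's first case, and $\mathsf{OPT}\ge(1-\zeta)^2(1+\eta)U\ge(1+\eta/2)U$ in the second. ∎

## 7. Discussion and Open Problems

In finite metrics, outliers leave a loss that no amount of weak deletion-stability removes, and any constant amount of stability already attains the optimal ratio. For Euclidean $k$-means we have not determined the threshold. We know only that it lies between $1+\eta'$ and $1+3/e$. Lemma 4.5 is tight when many centers are all at distance $\lambda/2$ from a point and at distance $\lambda$ from one another. At most two centers can be arranged this way in Euclidean space, which suggests that the upper bound can be improved.

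Theorem 5.1 leaves two quantitative gaps. A PTAS exists when the outliers amount to a constant number of smallest clusters, and is ruled out when they amount to $k^\zeta$ of them. Where is the transition? Also, the number of extra centers we use grows as $\epsilon$ shrinks. Does a number depending only on $\alpha$ suffice?
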